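\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\NR}{N_{\mathbb R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Arbitrary real eigenvalue fluctuations]{Arbitrary real eigenvalue fluctuations for deformed elliptic GinOE matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of real eigenvalues of an $N\times N$ matrix $X$ from the elliptic Ginibre orthogonal ensemble (GinOE) obeys a local central limit theorem. We show that adding a suitable deterministic real matrix $B$ makes the fluctuations arbitrary. For $N$ even and any asymmetry parameter $0\le\tau<1$, the possible distributions of the number of real eigenvalues of $B+X$ are exactly the strictly positive probability vectors on $\{0,2,\dots,N\}$. With $\|B\|=O(\sqrt N)$, which is the order of $\|X\|$, the standardised count can converge to any law of mean zero and variance one, on any diverging scale $o(\sqrt N)$. The central limit theorem can also hold while the local one fails. If $\|B\|$ may grow polynomially, arbitrary limit laws occur with the leading order of the mean unchanged. The rank of $B$ then need only grow faster than $N^{1/4}$ for fixed $\tau$, or $N^{1/2}$ in the weakly non-symmetric limit.
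\end{abstract}

\maketitle

\section{Introduction}

Let $\NR(M)$ be the number of real eigenvalues of a real matrix $M$. For an $N\times N$ matrix $G$ of independent standard real Gaussians, that is, a member of the Ginibre orthogonal ensemble (GinOE), this statistic is well understood. Its mean is asymptotic to $\sqrt{2N/\pi}$ \cite{EKS}, its variance is of the same order \cite{FN07}, and it satisfies a central limit theorem (CLT) \cite{Si}.

The elliptic GinOE consists of the matrices
\begin{equation}\label{X}
X=\sqrt{1+\tau}\,\frac{G+G^T}{2}+\sqrt{1-\tau}\,\frac{G-G^T}{2}.
\end{equation}
Throughout, $N$ is even and $0\le\tau<1$. Write $E_N$ and $\sigma_N^2$ for the mean and variance of $\NR(X)$. For fixed $\tau$ one has \cite{FN08,BKLL}
\begin{equation}\label{asym}
E_N\sim\sqrt{\frac2\pi\,\frac{1+\tau}{1-\tau}\,N},\qquad \sigma_N^2\sim(2-\sqrt2)E_N.
\end{equation}
In the weakly non-symmetric limit $\tau=1-\alpha^2/N$, with $\alpha>0$ fixed, both are asymptotic to positive multiples of $N$ \cite{BKLL}. Byun, Molag and Simm \cite{BMS} proved the CLT in these two regimes. Forrester \cite{Fo} then obtained the local central limit theorem (LCLT)
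\begin{equation}\label{LCLT}
\lim_{N\to\infty}\ \sup_k\Big|\frac{\sigma_N}{2}\Pr(\NR(X)=2k)-\frac1{\sqrt{2\pi}}e^{-(2k-E_N)^2/(2\sigma_N^2)}\Big|=0.
\end{equation}
(We have inserted the factor $\frac12$, which is needed because the count is even.) Later work includes moderate and large deviations \cite{BJLS} and, for $\tau=0$, counts in discs \cite{BL}.

These results concern centred matrices. It is natural to ask how much of \eqref{LCLT} remains if the entries keep their Gaussian law and covariance but are given a non-zero mean. Thus let $B$ be a deterministic real matrix, with operator norm $\|B\|$, and put
\[
\NR^B=\NR(B+X).
\]
By the CLT and LCLT for $\NR^B$ we mean the statements formed with its own mean and standard deviation $\sigma(\NR^B)$. In the examples surveyed in \cite{Fo} both hold as soon as the variance diverges. Our main result shows that no such principle holds for $\NR^B$, even when $B$ is of the same size as $X$.

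\begin{theorem}\label{T1}
There is an absolute constant $C_*$ with the following property. Let $N$ be even, $0\le\tau<1$, $1\le n\le N/2$ and $K\ge C_*(\sqrt N+n)$. For every probability distribution $\mu$ on $\{0,1,\dots,n\}$ there are a real matrix $B$ with $\|B\|\le K$, and a function $\xi$ of $X$ with distribution $\mu$, such that
\begin{equation}\label{main}
\E\,|\NR^B-2\xi|^p\le C_*\,n^p\,(n/K)^{1/11},\qquad p=1,2.
\end{equation}
\end{theorem}

\begin{corollary}\label{C1}
Let $N\to\infty$ through even values, let $\tau\in[0,1)$ depend on $N$ in any way, and let $K_N\ge2C_*\sqrt N$. Each of the following is achieved by some sequence $B=B_N$ with $\|B\|\le K_N$.
\begin{enumerate}
\item[(i)] Given a law $\nu$ of mean zero and variance one, and $s_N\to\infty$ with $s_N=o(\min(K_N,N))$, one has $\sigma(\NR^B)\sim s_N$ and
\begin{equation}\label{nu}
\frac{\NR^B-\E\NR^B}{\sigma(\NR^B)}\ \xrightarrow{\ \rm d\ }\ \nu .
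\end{equation}
\item[(ii)] The variance diverges and the CLT holds, but $\NR^B$ is divisible by $4$ with probability tending to one. In particular the LCLT fails.
\end{enumerate}
\end{corollary}

With no restriction on the norm, the attainable distributions can be determined exactly at each finite $N$.

\begin{theorem}\label{T2}
Let $N$ be even and $0\le\tau<1$. A probability vector $(p_0,\dots,p_{N/2})$ is of the form $p_k=\Pr(\NR^B=2k)$ for some real $B$ if and only if $p_*:=\min_kp_k>0$. One can then take $\|B\|\le CN^{12}p_*^{-11}$, with $C$ absolute.
\end{theorem}

The matrices used for Theorem \ref{T1} have full rank, and they move the bulk of the spectrum off the real axis. At the price of a larger norm the bulk can be left in place. A rank of order $\sigma_N$, which is $N^{1/4}$ for fixed $\tau$, is then enough to destroy the CLT.

\begin{theorem}\label{T3}
Let $N\to\infty$ through even values, with $\tau\in[0,1)$ fixed or $\tau=1-\alpha^2/N$. Let $n=n_N=o(\sigma_N^2)$. Each of the following is achieved by real matrices $B$ of rank $2n$ with $\E\NR^B\sim E_N$ and $\|B\|\le N^C$, where $C$ is absolute.
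\begin{enumerate}
\item[(i)] If $\liminf n/\sigma_N>0$, the variance diverges and the CLT fails.
\item[(ii)] If $n/\sigma_N\to\infty$, then \eqref{nu} holds for any prescribed $\nu$ of mean zero and variance one, and the LCLT fails even if $\nu$ is Gaussian.
\end{enumerate}
\end{theorem}

\section{Earlier results and methodology}

The proof of \eqref{LCLT} in \cite{Fo} starts from the formula \cite[Prop.~2.1]{BMS}
\begin{equation}\label{Z}
\E\,z^{\NR(X)/2}=\det\big(I+(z-1)M_N\big),\qquad M_N=[M^\tau(j,k)]_{j,k=1}^{N/2}.
\end{equation}
Here $M_N$ is real symmetric with spectrum in $(0,1)$, and its entries do not depend on $N$. The zeros of \eqref{Z} are therefore negative, and $\NR(X)/2$ is distributed as a sum of independent Bernoulli variables. In particular $E_N=2\Tr M_N$ and $\sigma_N^2=4\Tr(M_N-M_N^2)$. Comparing two sizes at the same $\tau$ gives
\begin{equation}\label{sizes}
0\le E_N-E_{N-2n}\le2n,\qquad \sigma_{N-2n}^2\le2E_N .
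\end{equation}

We will also produce a sum of Bernoulli variables, but all of them will be functions of one random variable. They come from outliers. Outliers created by deterministic deformations were studied in \cite{Ta,BC} for independent entries and in \cite{OR} for elliptic matrices. Closest to our mechanism is the work of Benaych-Georges and Rochet \cite{BR} on bounded rank deformations of isotropic matrices. They found that Jordan blocks amplify the fluctuations of outliers, and that distant outliers can be correlated. We use both effects, for a number of outliers that may be proportional to $\|B\|$. We know of no earlier example in which $\NR^B$ has diverging variance and violates the CLT or the LCLT.

The basic observation is that for $\kappa>0$ the matrix
\begin{equation}\label{block}
\begin{pmatrix}c_j&\kappa\\ g-\theta_j&c_j\end{pmatrix}
\end{equation}
has two real eigenvalues if $g>\theta_j$ and none if $g<\theta_j$. Suppose that $n$ such blocks all feel the same noise variable $g$. Then the count is $2\#\{j:g>\theta_j\}$, whose distribution can be prescribed through the thresholds $\theta_j$. To make the noise common to all blocks we place them on nearly coincident planes.

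Two difficulties arise when $n$ is large. The first is that the required change of basis is badly conditioned, and yet must not inflate $\|B\|$. We take its Gram matrix from the Szeg\H o kernel, following Rota's method for making an operator similar to a contraction \cite{Ro}.

The second is that the spacing of the $c_j$ may be far smaller than $\|X\|$, so perturbation theory in norm does not apply. We use instead an $L^2$ estimate for the characteristic polynomial. Expansions of this kind were used for independent entries in \cite{BZ,BCG}. Our normalisation extends to a matrix argument the scalar one of Fran\c cois and Garc\'ia-Zelada \cite{FG} for the complex elliptic ensemble. The link between $\tau$ and the heat flow of the characteristic polynomial, used in the proof, is a theme of \cite{HH}.

\section{The outliers of $B+X$ and a proof of Theorem \ref{T1}}

In this section $C$ denotes absolute constants, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. From \eqref{X},
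\begin{equation}\label{cov}
\E X_{ij}X_{kl}=\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk},
\end{equation}
and the map $G\mapsto X$ increases both the operator and Hilbert--Schmidt norms by a factor at most $\sqrt2$. The bound $\Pr(\|G\|>2\sqrt N+t)\le e^{-t^2/2}$ of \cite{DS} then gives
\begin{equation}\label{tail}
\Pr(\|X\|>L)\le e^{-L^2/16},\qquad L\ge6\sqrt N.
\end{equation}

\subsection*{An estimate for the determinant}
For a complex $N\times N$ matrix $R$ and $s\in\mathbb C$, put $|(R,s)|=\|R\|_\HS+|s|$ and
\[
\mathcal D(R,s)=e^{-\tau m^2/2}\det\big(I+R(\tau m-X)\big),\qquad m=\Tr R+s .
\]

\begin{proposition}\label{P1}
If $|(R,s)|\le\frac14$ and $|(R',s')|\le\frac14$, then
\[
\|\mathcal D(R,s)-\mathcal D(R',s')\|_{L^2}\le C\,|(R-R',s-s')|.
\]
\end{proposition}

\begin{proof}
For each $X$ the function $\mathcal D$ is entire. By Cauchy's formula and Minkowski's inequality it is enough to show that $\|\mathcal D(R,s)\|_{L^2}\le C$ when $|(R,s)|\le\frac12$. By continuity we may assume $R$ invertible.

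Let $F(t,X)=\det(I+R(t-X))=\det R\,\det(R^{-1}+t-X)$. Its Wick ordering for the covariance \eqref{cov} is
\[
\widehat F=e^{-\mathcal L/2}F,\qquad \mathcal L=\sum_{i,j}(\partial_{ij}^2+\tau\partial_{ij}\partial_{ji}),\qquad \partial_{ij}=\frac{\partial}{\partial X_{ij}}.
\]
A determinant satisfies $\partial_{ij}^2F=0$ and $\partial_{ij}\partial_{ji}F=-\partial_{ii}\partial_{jj}F$. Hence $\mathcal LF=-\tau\partial_t^2F$, and so $F=e^{-\tau\partial_t^2/2}\widehat F$. With $\zeta$ an independent standard Gaussian, this reads $F(t,X)=\E_\zeta\widehat F(t+i\sqrt\tau\zeta,X)$. Setting $t=\tau m$ and shifting the contour in $\zeta$ gives
\begin{equation}\label{shift}
\mathcal D(R,s)=\E_\zeta\Big[e^{-i\sqrt\tau\,m\zeta}\,\widehat F(i\sqrt\tau\zeta,X)\Big].
\end{equation}

Let $T_k$ be the symmetric coefficient tensor of the part of $F$ of degree $k$ in $X$, and let $\mathcal C$ be the covariance operator \eqref{cov}, so that $\|\mathcal C\|\le2$. The Wiener chaos isometry \cite[Ch.~3]{Ja} gives
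\[
\E|\widehat F(t,X)|^2=\sum_kk!\,\langle T_k,\mathcal C^{\otimes k}T_k\rangle\le\sum_k2^kk!\,\|T_k\|^2=\E|F(t,\sqrt2G)|^2 .
\]
The last equality holds because $F$ is affine in each entry.

Distinct minors of $G$ are orthogonal in $L^2$, and those of order $k$ have second moment $k!$. Hence $\E|\det(M-G)|^2=\int_0^\infty e^{-u}\det(u+MM^*)\,du$ for any complex $M$. Using also $\det H\le e^{\Tr(H-I)}$ for $H\ge0$, and $\|R\|_\HS\le\frac12$, we obtain
\begin{align*}
\E|F(t,\sqrt2G)|^2&=\int_0^\infty e^{-u}\det\big((I+tR)(I+tR)^*+2uRR^*\big)\,du\\
&\le2\,|e^{t\Tr R}|^2\,e^{|t|^2/4}.
\end{align*}
The factor involving $\Tr R$ cancels in \eqref{shift}, and therefore $\|\mathcal D(R,s)\|_{L^2}\le\sqrt2\,\E e^{|\zeta|/2+\zeta^2/8}<\infty$.
\end{proof}

\subsection*{The deformation}
Fix $1\le n\le N/2$, a distribution $\mu$ on $\{0,\dots,n\}$, and $L$ such that
\begin{equation}\label{L}
L\ge C_0\sqrt N,\qquad \ep:=(n/L)^{1/11}\le\ep_0 .
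\end{equation}
Here $C_0$ is a sufficiently large and $\ep_0$ a sufficiently small absolute constant. Set
\[
\rho=\ep^{-6},\qquad d=\ep^{-7},\qquad\kappa=\ep^{-10}.
\]
With $y_j=\ep^2j/n$ and $\Lambda=\diag(y_j)$, define
\[
\Gamma=\Big[\ep^4\delta_{jk}+\frac1{1-y_jy_k}\Big]_{j,k=1}^n .
\]
Expanding the geometric series shows that $\Gamma\ge\ep^4I$. Let $V=\Gamma^{1/2}$ have columns $v_1,\dots,v_n$, and put $v=v_1/|v_1|$. All inner products $v_j\cdot v_k=\Gamma_{jk}$ lie in $[1,1+3\ep^4]$. Also $\Gamma-\Lambda\Gamma\Lambda=\mathbf 1\mathbf 1^T+\ep^4(I-\Lambda^2)\ge0$, where $\mathbf 1$ is the vector of ones. These three facts give
\begin{equation}\label{V}
\|V^{-1}\|\le\ep^{-2},\qquad|v_j-v|\le C\ep^2,\qquad\|V\Lambda V^{-1}\|\le1 .
\end{equation}

We next define the common noise variable. Let $B_1$ be any real matrix of size $N-2n$ with $\|B_1\|\le2L$. Partition
\[
X=\begin{pmatrix}X_0&X_{01}\\X_{10}&X_1\end{pmatrix},
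\]
with $X_0$ of size $2n$. Let $a=(v,0)$ and $b=(0,v)$, regarded as orthonormal column vectors in $\mathbb R^{2n}$. Put
\begin{gather*}
R_*=(10L-B_1)^{-1},\qquad Q=(10L+\tau\Tr R_*-B_1-X_1)^{-1},\\
g=b^T(X_0+X_{01}QX_{10})a,\qquad W=\mathcal D(0\oplus R_*,0).
\end{gather*}
The inverse $Q$ exists almost surely, and $W$ depends only on $X_1$. If $N=2n$ then $g=b^TXa$ and $W=1$. Since $b^Ta=0$, a Schur complement gives
\begin{equation}\label{rank1}
\mathcal D(h\,ab^T\oplus R_*,0)=W(1-hg),\qquad h\in\mathbb C.
\end{equation}

The variable $b^TX_0a$ is a standard Gaussian independent of the other blocks. So $g$ has a positive density, bounded by $1/\sqrt{2\pi}$, even conditionally on $X_1$. Define $t_1\le\dots\le t_n$ in $[-\infty,\infty]$, and then $\xi$, by
\begin{equation}\label{xi}
\Pr(g>t_j)=\mu(\{j,\dots,n\}),\qquad\xi=\#\{j:g>t_j\}.
\end{equation}
Thus $\xi$ has distribution $\mu$.

Let $\theta_j$ be the point of $[-1/\ep,1/\ep]$ nearest to $t_j$. Put $\Theta=\diag(\theta_j)$ and $D=\diag(jd)=n\ep^{-9}\Lambda$. Our deformation is
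\begin{equation}\label{B}
B=(10L+B_0)\oplus B_1,\qquad
B_0=\begin{pmatrix}VDV^{-1}&\kappa\Gamma\\-V^{-1}\Theta V^{-1}&V^{-1}DV\end{pmatrix}.
\end{equation}
Note that $B_0$ is the conjugate by $V\oplus V^{-1}$ of $\big(\begin{smallmatrix}D&\kappa I\\-\Theta&D\end{smallmatrix}\big)$, a direct sum of blocks of the form \eqref{block} without the noise. By \eqref{V} and $\|\Gamma\|\le2n$,
\[
\|B_0\|\le n\ep^{-9}+2n\ep^{-10}+\ep^{-5}\le L,\qquad\|B\|\le11L .
\]

Let $\Omega=\{\|X\|\le L\}$. On $\Omega$, the matrix $B+X$ is within $3L$ of the symmetric matrix $10L\oplus0$. By continuity it has exactly $2n$ eigenvalues in $|\lambda-10L|\le3L$, which we call outliers, and the others lie in $|\lambda|\le3L$. Let $N^{\rm out}$ be the number of real outliers.

\begin{proposition}\label{P2}
Under \eqref{L} we have $\E\big[\,|N^{\rm out}-2\xi|\,;\,\Omega\,\big]\le C\ep n$.
\end{proposition}

\begin{proof}
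\emph{Step 1: bounds on $g$ and $W$.} We have $\|R_*\|_\HS\le1/C_0$ and $|\Tr R_*|\le L$. On $\Omega_1=\{\|X_1\|\le L\}$, which contains $\Omega$, it follows that $\|Q\|\le1/(6L)$ and $\|Q\|_\HS\le1$. Since $a\perp b$, the vectors $X_{01}^Tb$ and $X_{10}a$ are independent standard Gaussians. Hence $\E[g^2\mid X_1]=1+\|Q\|_\HS^2$, and
\begin{equation}\label{gtail}
\Pr(\Omega,\ |g|\ge1/\ep)\le2\ep^2 .
\end{equation}

The gradient of $\log|W|$ in $X_1$ is $-Q^T$. So $\log|W|$ is $1$-Lipschitz on the convex set $\|X_1\|\le L$, and extends to a $1$-Lipschitz function $H$ on all matrices. Proposition \ref{P1} gives $\|W-1\|_{L^2}\le C/C_0\le\frac14$. Together with \eqref{tail} this shows that $|H(X_1)|\le\log2$ with probability greater than $\frac12$. Gaussian concentration about the median now gives $\E e^{-H(X_1)}\le C$. By the bound on the conditional density of $g$,
\begin{equation}\label{small}
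\Pr(\Omega,\ |W|\,|g-\theta_j|<\ep)\le\ep\,\E\big[|W|^{-1};\Omega_1\big]\le C\ep .
\end{equation}

\emph{Step 2: the resolvent of $B$.} Fix $j$, and write
\[
c_j=10L+jd,\quad R(\omega)=(c_j+\omega-B)^{-1},\quad x_k=\omega+(j-k)d,\quad q_k=x_k^2+\kappa\theta_k .
\]
The upper $2n\times2n$ block of $R(\omega)$ is
\[
\begin{pmatrix}V\diag(x_k/q_k)V^{-1}&\sum_k(\kappa/q_k)v_kv_k^T\\[2pt]-V^{-1}\diag(\theta_k/q_k)V^{-1}&V^{-1}\diag(x_k/q_k)V\end{pmatrix}.
\]
Let $|\omega|=\rho$. Then $|x_j|=\rho$, and $|x_k|\ge|j-k|d/2$ for $k\ne j$. Since $\kappa|\theta_k|\le\ep\rho^2$, we have $\frac12|x_k|^2\le|q_k|\le2|x_k|^2$. Using \eqref{V} and $|v_k|\le2$, we obtain the following bounds in Hilbert--Schmidt norm.
\begin{itemize}
\item The two diagonal blocks, which are transposes of each other, are at most $C\ep^{-2}/\rho=C\ep^4$.
\item The lower left block is at most $C\ep^{-5}/\rho^2=C\ep^7$.
\item In the upper right block, the terms $k\ne j$ total at most $C\kappa/d^2=C\ep^4$.
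\item As $|\kappa/q_j|\le2\ep^2$, replacing $v_j$ by $v$ in the remaining term costs at most $C\ep^4$.
\end{itemize}
Also $|jd+\omega|\le2\ep^4L$, so the resolvent identity gives $\|(c_j+\omega-B_1)^{-1}-R_*\|_\HS\le\ep^4$. Altogether
\begin{equation}\label{R}
\big\|R(\omega)-\big((\kappa/q_j)\,ab^T\oplus R_*\big)\big\|_\HS\le C\ep^4,\qquad|\omega|=\rho .
\end{equation}

\emph{Step 3: local coordinates.} For $|\omega|\le\rho$ define
\begin{gather*}
\gamma_j=\sum_{k\ne j}\frac2{(j-k)d},\qquad m_j(\omega)=\gamma_j+\Tr(c_j+\omega-B_1)^{-1},\\
\lambda_j(\omega)=c_j+\omega+\tau m_j(\omega).
\end{gather*}
For $k\ne j$, the quantity $2x_k/q_k$ differs from $2/((j-k)d)$ by at most $C\rho/((j-k)d)^2$. On $|\omega|=\rho$ we also have $|2x_j/q_j|\le4/\rho$. Therefore
\begin{equation}\label{m}
|m_j(\omega)-\Tr R(\omega)|\le C\ep^6,\qquad|\omega|=\rho .
\end{equation}

Write $\lambda_j(\omega)=\phi(c_j+\omega)+\tau\gamma_j$, where $\phi(z)=z+\tau\Tr(z-B_1)^{-1}$. On the disc $|z-10L|\le2L$ we have $|\phi'-1|\le N/(6L)^2\le\frac12$, and so $|\phi(z)-\phi(z')|\ge|z-z'|/2$. Hence $\lambda_j$ is injective. It commutes with complex conjugation, so $\lambda_j(\omega)$ is real exactly when $\omega$ is real.

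Since $|\gamma_{j+1}-\gamma_j|\le4/d$, for $j\ne k$ and $|\omega|,|\omega'|\le\rho$ we have
\[
|\lambda_j(\omega)-\lambda_k(\omega')|\ge\tfrac12\big(|j-k|d-2\rho\big)-4|j-k|/d>0 .
\]
Thus the images of $\lambda_1,\dots,\lambda_n$ are disjoint. They lie in the outlier disc, because $|\lambda_j(\omega)-10L|\le2\ep^4L+2n/d+N/(6L)\le L$.

\emph{Step 4: the characteristic polynomial.} We have $\det(c_j+\omega-B)=q_jP(\omega)$, where $P(\omega)=\det(c_j+\omega-B_1)\prod_{k\ne j}q_k$ has no zero in $|\omega|\le\rho$. The function
\[
f_j(\omega)=e^{-\tau m_j(\omega)^2/2}\,\frac{\det(\lambda_j(\omega)-B-X)}{P(\omega)}
\]
is analytic on this disc and real for real $\omega$. On the boundary circle,
\[
f_j(\omega)=q_j\,\mathcal D\big(R(\omega),\,m_j(\omega)-\Tr R(\omega)\big).
\]
We compare the argument of $\mathcal D$ here with $\big((\kappa/q_j)ab^T\oplus R_*,0\big)$. By \eqref{R} and \eqref{m}, the two are within $C\ep^4$ of each other, and both have norm at most $1/C_0+C\ep^2\le\frac14$. Proposition \ref{P1} and \eqref{rank1} then give
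\[
\big\|f_j(\omega)-W\big(\omega^2-\kappa(g-\theta_j)\big)\big\|_{L^2}\le C\rho^2\ep^4=C\ep^2\kappa,\qquad|\omega|=\rho .
\]
Let $\Delta_j$ be the maximum modulus of this difference on $|\omega|\le\rho/2$. By Cauchy's formula, $\|\Delta_j\|_{L^2}\le C\ep^2\kappa$.

\emph{Step 5: counting.} Call $j$ good if $\Delta_j<\ep\kappa/2$ and $|W|\,|g-\theta_j|\ge\ep$, and bad otherwise. By Step 4 and \eqref{small},
\begin{equation}\label{bad}
\Pr(\Omega,\ j\text{ is bad})\le C\ep .
\end{equation}
Suppose that $\Omega$ holds and $|g|<1/\ep$, so that $\xi=\#\{j:g>\theta_j\}$. Let $j$ be good and let $\omega_0^2=\kappa(g-\theta_j)$. Then $0<|\omega_0|^2\le2\ep\rho^2$, so the two discs of radius $|\omega_0|/2$ about $\pm\omega_0$ lie in $|\omega|\le\rho/2$. On their boundaries
\[
|W(\omega^2-\omega_0^2)|\ge\tfrac34|W|\,|\omega_0|^2\ge\tfrac34\ep\kappa>\Delta_j .
\]
By Rouch\'e's theorem each disc contains exactly one zero of $f_j$. If $g>\theta_j$ each disc is symmetric about the real axis, so both zeros are real. If $g<\theta_j$ neither disc meets the real axis.

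By Step 3, each good $j$ thus accounts for two outliers of its own, and these are real exactly when $g>\theta_j$. There are $2n$ outliers in all. Hence $|N^{\rm out}-2\xi|$ is at most twice the number of bad indices. When $|g|\ge1/\ep$ we use the trivial bound $2n$. The result now follows from \eqref{gtail} and \eqref{bad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $L=K/11$, so that \eqref{L} holds if $C_*$ is large. Take $B_1=2LJ$, where $J$ is a direct sum of copies of $\big(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big)$. For real $\lambda$ with $|\lambda|\le3L$, all singular values of $\lambda-B$ are at least $2L$. So on $\Omega$ no such $\lambda$ is an eigenvalue of $B+X$, and $\NR^B=N^{\rm out}$.

Since $|N^{\rm out}-2\xi|\le2n$, Proposition \ref{P2} bounds the contribution of $\Omega$ to \eqref{main} by $C\ep n^p$. By \eqref{tail}, its complement contributes at most $N^2e^{-L^2/16}\le C/L\le C\ep$.
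\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
For (i), let $U$ have law $\nu$ and put $U_k=U\mathbf 1_{|U|\le k}$. Let $\mu$ be the law of $\lfloor s_N(k+U_k)/2\rfloor$, and let $n=\lceil ks_N\rceil$. If $k=k_N\to\infty$ slowly enough, Theorem \ref{T1} applies and its bound for $p=2$ is $o(s_N^2)$. As $U_k\to U$ in $L^2$, the variable $\NR^B/s_N-k$ converges to $\nu$ together with its first two moments. This gives (i).

For (ii), take $n=2\lfloor N^{1/25}\rfloor$ and let $\xi/2$ be binomial with parameters $n/2$ and $\frac12$. Then $n(n/K_N)^{1/11}\to0$. The case $p=1$ of \eqref{main} gives $\Pr(\NR^B=2\xi)\to1$. The case $p=2$ gives $\E|\NR^B-2\xi|^2=o(n)$, while $2\xi$ has variance $2n$. So the CLT passes from $2\xi$ to $\NR^B$.
\end{proof}

\section{Proofs of Theorems \ref{T2} and \ref{T3}}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $\tau<1$, the matrix $B+X$ has a positive density. For each $k$, the matrices with simple spectrum and exactly $2k$ real eigenvalues form a non-empty open set. So $p_*>0$ is necessary.

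Conversely, use \eqref{B} with $n=N/2$. Now $g$ is a standard Gaussian, so the truncated quantiles $\theta_j$, and hence $B$, depend continuously on $\mu$. The law $\Phi(\mu)$ of $\NR^B/2$ is then continuous in $\mu$, because translation of a density is continuous in $L^1$. By the proof of Theorem \ref{T1},
\[
\max_k|\Phi(\mu)_k-\mu_k|\le\Pr(\NR^B\ne2\xi)\le C\ep n .
\]
Choose $L=n\ep^{-11}$, with $\ep$ a small absolute multiple of $p_*/n$, so that \eqref{L} holds and the right side is at most $p_*$. Then $\mu\mapsto p+\mu-\Phi(\mu)$ maps the simplex of probability vectors continuously into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(\mu)=p$. Finally $\|B\|\le11L\le CN^{12}p_*^{-11}$.
\end{proof}

For Theorem \ref{T3} we need to know that the deformation leaves the bulk count unchanged. We use the following consequence of \cite[Theorems 1.6 and 1.7G]{BGKS}. Let $A$ be a real $M\times M$ matrix with $\|A\|\le M$, let $G$ be an $M\times M$ GinOE matrix, and let $1/M\le\beta\le\frac12$. Then with probability $1-O(M^{-4})$, the matrix $A+\beta G/\sqrt M$ has eigenvalues at mutual distance at least $M^{-C}$ and an eigenvector matrix of condition number at most $M^C$, with $C$ absolute. (The hypothesis $\beta<\|A\|$ made there can be met by adding a multiple of the identity.)

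\begin{proposition}\label{P3}
Let $\tau$ be as in Theorem \ref{T3}, let $N$ be even and large, and let $1\le n\le N/4$. For every distribution $\mu$ on $\{0,\dots,n\}$ there is a real $B$ of rank $2n$, with $\|B\|\le N^C$, such that the law of $\NR^B$ is within $N^{-3}$ in total variation of the law of $Y+2\xi'$. Here $Y$ and $\xi'$ are independent, $\xi'$ has distribution $\mu$, and $Y$ is the number of real eigenvalues of an elliptic GinOE matrix of size $N-2n$ with the same $\tau$.
\end{proposition}

\begin{proof}
Use \eqref{B} with $B_1=0$ and $L=N^{C_2}$, for a large absolute constant $C_2$. Put $Y=\NR(X_1)$. In law, $X_1$ is the sum of $\sqrt{1-\tau}$ times a GinOE matrix and an independent symmetric Gaussian matrix. Condition on the latter and apply the result just quoted to $X_1/(2\sqrt{N-2n})$. With \eqref{tail}, this shows that with probability $1-O(N^{-4})$ we have $\|X\|\le N$, the eigenvalues of $X_1$ are $N^{-C_1}$ separated, and its eigenvector condition number is at most $N^{C_1}$. Here $C_1$ is absolute.

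On this event, for $|\lambda|\le3L$, the eigenvalue equation of $B+X$ is equivalent to
\[
\det\big(\lambda-X_1-\Sigma(\lambda)\big)=0,\qquad\Sigma(\lambda)=X_{10}(\lambda-10L-B_0-X_0)^{-1}X_{01},
\]
and $\|\Sigma(\lambda)\|\le N^2/(5L)$. On the circles of radius $N^{-C_1}/3$ about the eigenvalues of $X_1$ we have $\|(\lambda-X_1)^{-1}\|\le3N^{2C_1}$. If $C_2\ge2C_1+2$, then $\lambda-X_1-t\Sigma(\lambda)$ is invertible on these circles for $0\le t\le1$. So each circle encloses exactly one eigenvalue of $B+X$. It is real if the centre is real, by symmetry. Otherwise the separation of the centre from its conjugate keeps the circle off the real axis. These are all the eigenvalues other than the outliers, and hence $\NR^B=Y+N^{\rm out}$.

By Proposition \ref{P2}, $N^{\rm out}=2\xi$ outside an event of probability $O(N^{-4})$ if $C_2\ge56$. Let $\xi_0$ be defined as $\xi$ in \eqref{xi}, with the same $t_j$ but with $g_0=b^TX_0a$ in place of $g$. It is independent of $Y$. When $\|X\|\le N$ we have $|g-g_0|\le N^2/L$, so $\Pr(\xi\ne\xi_0)=O(N^{-4})$. Thus $\NR^B=Y+2\xi_0$ with probability $1-O(N^{-4})$, and the law of $\xi_0$ is within $O(N^{-4})$ of $\mu$.
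\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
An error $N^{-3}$ in total variation changes the mean and variance by $O(1/N)$, so we may work with $Y+2\xi'$. In both regimes $E_N\asymp\sigma_N^2$. By \eqref{sizes}, the mean of $Y+2\xi'$ is $E_N+O(n)\sim E_N$, and $Y$ has variance $O(\sigma_N^2)$.

For (i), let $\xi'$ be uniform on $\{0,n\}$. The standard deviation of $Y+2\xi'$ is then of order $n$, and its characteristic function vanishes at $\pi/(2n)$. After standardisation this zero stays in a bounded set. The characteristic functions therefore cannot converge locally uniformly to $e^{-t^2/2}$.

For (ii), let $U$ have law $\nu$. Put $U_k=\lfloor kU\rfloor/k$ if $|U|\le k$, and $U_k=0$ otherwise. Let the integer $k$ tend to infinity so slowly that $\ell=\lfloor n/(2k^2)\rfloor$ satisfies $\ell/\sigma_N\to\infty$, and take
\[
\xi'=\ell k(k+U_k)\in\{0,\dots,n\}.
\]
Since $U_k\to U$ in $L^2$, we have $\sigma(\NR^B)\sim2\ell k$, and \eqref{nu} holds. By Chebyshev's inequality there is $c>0$ such that some value of $\xi'$ has probability at least $c/k$, and some value of $Y$ has probability at least $c/\sigma_N$. Hence, for large $N$,
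\[
\sigma(\NR^B)\,\max_j\Pr(\NR^B=2j)\ge c^2\ell/\sigma_N\to\infty .
\]
The LCLT would force the left side to stay bounded.
\end{proof}

\section{A multiplicative example and discussion}

By Theorem \ref{T2}, every polynomial of degree $N/2$ with positive coefficients is, up to normalisation, the generating function of some $\NR^B/2$. So nothing of the location of the zeros in \eqref{Z} survives additive deformation.

The last section of \cite{Fo} considers products and truncated orthogonal matrices. For a single truncation the generating function again has only real zeros \cite{BF}. This too fails for a nearby model, in which the discarded columns are damped rather than removed.

\begin{proposition}
Let $n$ be even and let $O$ be a Haar distributed $2n\times2n$ orthogonal matrix. Put $T_\eta=O\,(I_n\oplus\eta I_n)$. For all $\eta>0$ sufficiently small in terms of $n$, the polynomial $\E\,z^{\NR(T_\eta)/2}$ has no real zero.
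\end{proposition}

\begin{proof}
The diagonal blocks $O_{11}$ and $O_{22}$ almost surely have simple non-zero eigenvalues. As $\eta\to0$, $n$ eigenvalues of $T_\eta$ tend to those of $O_{11}$, and $n$ eigenvalues of $\eta T_\eta^{-1}=(\eta I_n\oplus I_n)O^T$ tend to those of $O_{22}$. Hence $\NR(T_\eta)\to\NR(O_{11})+\NR(O_{22})$ almost surely.

Since $O_{11}^TO_{11}=I-O_{21}^TO_{21}$ and $O_{22}O_{22}^T=I-O_{21}O_{21}^T$, the two blocks have the same singular values $s_1\ge\dots\ge s_n$. Haar measure is invariant under block diagonal orthogonal matrices on either side. So, given $s$, the blocks are independent, and each has the spectrum of $O'\diag(s)$ with $O'$ Haar of size $n$. The generating function therefore converges to
\[
\E\big[Z_s(z)^2\big],\qquad Z_s(z)=\E_{O'}\,z^{\NR(O'\diag(s))/2}.
\]

When all ratios $s_{k+1}/s_k$ tend to zero, the eigenvalues of $O'\diag(s)$ are asymptotic to $s_kA_k/A_{k-1}$, where $A_k$ are the leading principal minors of $O'$ and $A_0=1$. They then have distinct moduli and so are real, which gives $Z_s(z)\to z^{n/2}$. Arbitrarily small ratios have positive probability. Hence the limit polynomial has degree $n$ and is positive at every real $z\ne0$. It is positive at $z=0$ too, as one sees by taking $O$ near a direct sum of quarter turns. The claim follows from the continuity of zeros.
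\end{proof}

Several questions about additive deformations are not settled here. Theorem \ref{T1} has norm $O(\sqrt N)$ and Theorem \ref{T3} has low rank, but we have not obtained both at once. Proposition \ref{P2} does apply with $B_1=0$ and $L$ of order $\sqrt N$, so what is missing is control of the real eigenvalues in the bulk. We also do not know whether a deformation of rank $o(\sigma_N)$ can destroy the CLT. The exponents $1/11$ and $12$ have not been optimised.

Finally, the matrices \eqref{B} are far from normal, and this is what lets one variable govern many eigenvalues. Whether a diverging variance implies the LCLT when $B$ is symmetric, or more generally normal, is not decided by our examples.

\end{document}
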